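# Can a correct box constraint trap the Proximal Gauss–Newton method?

Claude

*Autonomous unpublished manuscript*

**Table of Contents**

Introduction
1. Preliminaries
2. The one-dimensional case
3. The two-dimensional case

Conclusions & Outlook
Bibliography

# Introduction

When a nonlinear equation models a physical quantity, bounds on its solution are often known in advance. A natural way to use them is to minimize the residual over a box. For the equation $-\Delta u+e^u=f$ on the unit interval or square, finite differences lead to

$$\min_{x\in[a,b]^N}\ \Phi(x):=\frac12\|F(x)\|^2,\qquad F(x)=Ax+e^x-z. \tag{P}$$

Graziani [1] solves (P) by the Proximal Gauss–Newton (PGN) method of Salzo and Villa [2] and by a Levenberg–Marquardt variant. In the first experiments of [1], the datum is built from a prescribed solution $x_*$, and the box contains $x_*$ in its interior. We call a box *correct* if it contains the zero of $F$.

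Without the box, $x_*$ is the only stationary point, and Newton's method converges to it from every initial guess [3, Section 13.3]. We ask whether adding a correct box can destroy this property.

The convergence theorems in [1, 2] are local, and globalized methods for constrained equations guarantee only stationarity of the limit points [4]. A recent global result for semilinear residual minimization [5] has no box. One can also view (P) as a state-constrained control problem. In that setting, the global optimality certificate of [6] requires a bound on the adjoint state, which here is the residual up to sign. The known nonuniqueness examples [7, 8] rely on tracking targets that are not attained.

We show that the answer depends on the space dimension.

**In one dimension, a correct box creates no stationary points.** More generally, for every datum and every box, each stationary point satisfies

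$$\|F(x)\|\le K\min_{y\in[a,b]^N}\|F(y)\|,$$

with an explicit $K$ depending only on $b$. No smallness assumption is needed. For a correct box, PGN with backtracking converges from every feasible point, at a linear rate independent of the mesh and of the datum.

**In two dimensions, no such constant exists for large boxes.** If $-a$ and $b$ exceed an absolute constant, there is a smooth solution, strictly inside the box, with the following property. On every sufficiently fine grid, PGN started from $x_0=0$ converges to a strict local minimizer with residual at least one.

Throughout, the PGN subproblems are solved exactly. The work is organized as follows:

- **Chapter 1** fixes the notation and recalls the method.
- **Chapter 2** proves the residual bound and global convergence in one dimension. It also shows that the growth of $K$ is unavoidable for general monotone nonlinearities.
- **Chapter 3** constructs the two-dimensional example.
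- **Conclusions & Outlook** collects the remaining questions.

# Chapter 1. Preliminaries

## 1.1 The problem

Let $d\in\{1,2\}$, $h=1/(n+1)$ and $N=n^d$. The matrix $A$ is the three- or five-point discretization of $-\Delta$ on $(0,1)^d$ with homogeneous Dirichlet conditions. We use the inner product $\langle x,y\rangle=h^d\sum_i x_iy_i$ and its norm. Products and functions of vectors are taken componentwise.

It is convenient to allow the more general setting

$$F(x)=Ax+\big(g_i(x_i)\big)_i-z,\qquad C=\prod_i[a_i,b_i],\qquad \theta:=\min_C\|F\|,$$

where $g_i\in C^1$ and $0\le g_i'\le\Lambda$ on $[a_i,b_i]$. Problem (P) corresponds to $\Lambda=e^b$. For $x,y\in C$,

$$F'(x)=L=A+D,\qquad F(x)-F(y)=\bar L(x-y),\quad \bar L=A+\bar D, \tag{1.1}$$

where $D$ and $\bar D$ are diagonal with entries in $[0,\Lambda]$.

**Definition 1.1** (Stationary point). *A point $x\in C$ is stationary if $(F'(x)F(x))_i\,(x_i-y_i)\le0$ for all $y\in C$ and all $i$.*

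**Lemma 1.2.** *If $D\ge0$ is diagonal, then $8\|v\|\le\|(A+D)v\|$ and $2\|v\|_\infty\le\|(A+D)v\|$.*

*Proof.* The normalized sine eigenvectors of $A$, indexed by $p\in\{1,\dots,n\}^d$, are bounded by $2^{d/2}$. Their eigenvalues are at least $\max\{8,4|p|^2\}$, which gives the first inequality. Since $\sum_p2^d/(16|p|^4)\le1/4$, the Cauchy–Schwarz inequality gives the second one for $D=0$. The general case follows from the entrywise bounds $0\le(A+D)^{-1}\le A^{-1}$. □

## 1.2 The method

For $x\in C$, $L=F'(x)$ and $\lambda\ge0$, set

$$T_\lambda(x)=\operatorname*{argmin}_{v\in C}\ \|F(x)+L(v-x)\|^2+\lambda\|v-x\|^2,\qquad s=T_\lambda(x)-x.$$

The iteration is $x_{k+1}=x_k+\alpha_ks_k$. The step length is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ satisfying the Armijo condition

$$\Phi(x+\alpha s)\le\Phi(x)+c\,\alpha\langle F(x),Ls\rangle,\qquad 0<c\le\tfrac14. \tag{1.2}$$

PGN corresponds to $\lambda_k=0$, and we write $T=T_0$. Positive values of $\lambda_k$ give the Levenberg–Marquardt direction.

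The map $T_\lambda$ is continuous, and its fixed points are the stationary points. The optimality condition of the subproblem is

$$(L\xi)_i\,(x+s-y)_i\le0\quad\text{for all }y\in C\text{ and all }i,\qquad \xi:=F(x)+Ls+\lambda L^{-1}s. \tag{1.3}$$

Taking $y=x$ and summing gives the first inequality below, which implies the other two:

$$\langle F(x),Ls\rangle\le-\|Ls\|^2,\qquad \|Ls\|\le\|F(x)\|,\qquad \|F(x)+\alpha Ls\|\le\|F(x)\|\quad(0\le\alpha\le1). \tag{1.4}$$

# Chapter 2. The one-dimensional case

Stationarity involves the tangent matrix $L$, whereas comparing two residuals involves the secant matrix $\bar L$. The symmetric part of $L\bar L$ need not be positive definite, so we work with minors instead of quadratic forms.

## 2.1 Residual at stationary points

In this section, $A$ may be any symmetric positive definite matrix whose graph is a forest. This includes the tridiagonal case. Set

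$$\kappa=\frac{\det(A+\Lambda\,\mathrm{Id})}{\det A},\qquad K=\frac{\kappa+\kappa^{-1}}2.$$

The sign regularity of tridiagonal minors is classical [9], as is the expansion of minors along paths [10]. We need a quantitative form.

**Lemma 2.1.** *Let $D$ be diagonal with entries in $[0,\Lambda]$, and let $|I|=|J|$. Then $\det(A+D)_{JI}=\beta\det A_{JI}$ for some $\beta\in[1,\kappa]$.*

*Proof.* A nonzero term of either determinant corresponds to a bijection $\pi:J\to I$. The arrows $j\to\pi(j)$ split into cycles and vertex-disjoint paths from $J\setminus I$ to $I\setminus J$. The paths carry a unit flow with divergence $\mathbf 1_J-\mathbf 1_I$. On a forest, a flow is determined by its divergence, so all nonzero terms have the same paths.

If there is no such term, both minors vanish. Otherwise, let $S$ consist of the vertices of $I\cap J$ outside the paths. The factor contributed by the paths does not depend on $D$, and hence

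$$\beta=\frac{\det(A+D)_{SS}}{\det A_{SS}}.$$

This number lies between $1$ and $\prod_j\big(1+\Lambda/\lambda_j(A_{SS})\big)$. By eigenvalue interlacing, the product is at most $\kappa$. □

The next proof uses a determinantal averaging formula, analogous to the one for weighted least squares in [11].

**Proposition 2.2.** *Let $L=A+D$ and $\bar L=A+\bar D$, with $D,\bar D$ diagonal with entries in $[0,\Lambda]$. If*

$$\xi=w+\bar Lv\qquad\text{and}\qquad(L\xi)_i\,v_i\le0\quad\text{for all }i,$$

*then $\|\xi\|\le K\|w\|$.*

*Proof.* Fix a nonempty index set $I$, and let $L_I,\bar L_I$ be the corresponding blocks of columns. Put $u_J=\det L_{JI}$ and $\bar u_J=\det\bar L_{JI}$. Lemma 2.1 gives $(\kappa u_J-\bar u_J)(\kappa\bar u_J-u_J)\ge0$, that is, $2Ku_J\bar u_J\ge u_J^2+\bar u_J^2$. Summing over $J$ and using the Cauchy–Binet formula, we obtain

$$\det(L_I^\top\bar L_I)\ge K^{-1}\sqrt{\det(L_I^\top L_I)\,\det(\bar L_I^\top\bar L_I)}>0. \tag{2.1}$$

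Let $U,\bar U$ have orthonormal columns spanning the ranges of $L_I,\bar L_I$. The singular values of $U^\top\bar U$ are at most one, and by (2.1) their product is at least $1/K$. Each of them is therefore at least $1/K$. It follows that the projector

$$\Pi_I=\bar L_I(L_I^\top\bar L_I)^{-1}L_I^\top=\bar U(U^\top\bar U)^{-1}U^\top$$

has norm at most $K$. A projector $\Pi\ne0,\mathrm{Id}$ satisfies $\|\mathrm{Id}-\Pi\|=\|\Pi\|$ [12]. Thus $\|\mathrm{Id}-\Pi_I\|\le K$ for every $I$, with $\Pi_\emptyset=0$.

We may assume $v\neq0$. Let $Z=\{i:v_i\ne0\}$ and $H=(L\bar L)_{ZZ}$, and let $Q$ be diagonal with entries $Q_i=-(L\xi)_i/v_i\ge0$ for $i\in Z$. Then

$$(H+Q)v_Z=-(Lw)_Z.$$

By (2.1), all principal minors of $H$ are positive, so

$$\det(H+Q)=\sum_{I\subseteq Z}\det H_{II}\prod_{i\in Z\setminus I}Q_i>0.$$

Differentiating this polynomial identity with respect to the entries of $H$ gives

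$$(H+Q)^{-1}=\sum_{I\subseteq Z}p_I\,(H_{II})^{-1},\qquad p_I=\frac{\det H_{II}\prod_{i\in Z\setminus I}Q_i}{\det(H+Q)},$$

where each inverse is padded with zeros. The weights $p_I$ are nonnegative and sum to one. Consequently $\xi=\sum_Ip_I(\mathrm{Id}-\Pi_I)w$, and the claim follows. □

**Theorem 2.3** (Residual at stationary points). *Suppose that the graph of $A$ is a forest and $0\le g_i'\le\Lambda$ on $[a_i,b_i]$. For every datum $z$, every stationary point satisfies*

$$\|F(x)\|\le K\theta.$$

*In particular, if the box is correct, the zero of $F$ is the only stationary point. For the one-dimensional Laplacian on any grid,*

$$K\le\kappa\le\frac{\sinh\sqrt\Lambda}{\sqrt\Lambda}. \tag{2.2}$$

*Proof.* Let $y$ be a global minimizer. Apply Proposition 2.2 with $\xi=F(x)$, $w=F(y)$ and $v=x-y$. The zero of $F$ in $C$ is unique by (1.1).

For (2.2), define $t>0$ by $2\sinh(t/2)=h\sqrt\Lambda$, so that $t/h\le\sqrt\Lambda$. The recurrence for tridiagonal determinants gives

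$$\kappa=\frac{h\sinh(t/h)}{\sinh t}\le\frac{\sinh(t/h)}{t/h}\le\frac{\sinh\sqrt\Lambda}{\sqrt\Lambda}.\qquad\square$$

## 2.2 Convergence analysis

The same estimate applies to the subproblem, where it bounds the length of the step from below.

**Theorem 2.4** (Global convergence in one dimension). *Consider (P) with $d=1$, and let $0\le\lambda_k\le\bar\lambda$. There is $q<1$, depending only on $a,b,c,\bar\lambda$, such that for every grid, every $z$ and every $x_0\in C$,*

$$\|F(x_k)\|\le\max\{2K\theta,\ q^k\|F(x_0)\|\}.$$

*If the box is correct, then $x_k\to x_*$. If moreover $\lambda_k\equiv0$, then*

$$\|F(x_{k+1})\|\le\frac{e^b}{16}\|F(x_k)\|^2$$

*as soon as $\|F(x_k)\|$ is below a threshold depending only on $b$.*

*Proof.* Write $x=x_k$ and $\Lambda=e^b$, and let $y$ be a global minimizer. The vector in (1.3) is

$$\xi=w+\bar L(x+s-y),\qquad w=F(y)+(D-\bar D)s+\lambda_kL^{-1}s.$$

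Proposition 2.2 gives $\|\xi\|\le K\|w\|$. With Lemma 1.2, this yields

$$\|F(x)\|\le K\theta+\tfrac12K_1\|Ls\|,\qquad K_1:=2+K(\Lambda+\bar\lambda).$$

Suppose that $\|F(x)\|\ge2K\theta$. Then $\|F(x)\|\le K_1\|Ls\|$.

For $\alpha\in[0,1]$, write $F(x+\alpha s)=F(x)+\alpha Ls+R$. Since $|R_i|\le\Lambda\alpha^2s_i^2/2$, we have

$$\|R\|\le\gamma\alpha^2\|Ls\|,\qquad \gamma:=\frac{\Lambda\|s\|_\infty}{16}\le\frac{\Lambda}{16}\min\Big\{b-a,\frac{\|F(x)\|}2\Big\}.$$

Using (1.4), we obtain

$$\Phi(x+\alpha s)\le\Phi(x)+\alpha\langle F(x),Ls\rangle+\tfrac12\alpha^2(1+K_1\gamma)^2\|Ls\|^2.$$

Hence (1.2) holds whenever $\alpha(1+K_1\gamma)^2\le3/2$, and so $\alpha_k\ge\frac34(1+K_1\gamma)^{-2}$. It follows that

$$\|F(x_{k+1})\|^2\le\left(1-\frac{c}{K_1^2\,\big(1+K_1\Lambda(b-a)/16\big)^2}\right)\|F(x_k)\|^2.$$

The residuals never increase, so this and (2.2) prove the first claim. If $\theta=0$, convergence of the iterates follows from (1.1) and Lemma 1.2.

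Finally, let $\theta=\bar\lambda=0$ and $\|F(x)\|\le1/(K_1\Lambda)$. Then $K_1\gamma\le1/32$, so the unit step is accepted, and $\|R\|\le\Lambda\|F(x)\|^2/32$. Since $x_*$ is feasible for the subproblem,

$$\|F(x)+Ls\|\le\|F(x)+L(x_*-x)\|\le\frac\Lambda2\|x-x_*\|_\infty\|x-x_*\|\le\frac\Lambda{32}\|F(x)\|^2.$$

Adding the two bounds concludes the proof. □

## 2.3 Growth of the constant

In the class covered by Theorem 2.3, exponential growth in $\sqrt\Lambda$ cannot be avoided.

**Proposition 2.5.** *There is $c_1>0$ with the following property. For every sufficiently large $\Lambda$, there are arbitrarily fine one-dimensional grids, functions $g_i$ with $0\le g_i'\le\Lambda$, a box and a datum for which some stationary point satisfies $\|F(x)\|>e^{c_1\sqrt\Lambda}\theta$.*

*Proof.* Let $V=W$ on $[0,W^{-1/4}]$ and $V=1/W$ on the rest of $[0,1]$. Let $f_0,f_1$ solve $f''=Vf$ with boundary values $(1,0)$ and $(0,1)$. Define $\bar f_0,\bar f_1$ in the same way for $\bar V(y)=V(1-y)$. As $W\to\infty$, we have $f_0,\bar f_1\to0$, $f_1\to y$ and $\bar f_0\to1-y$ in $L^2$. Therefore

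$$\gamma_+=\int\bar f_0f_1\to\frac16,\qquad \gamma_0=\int(\bar f_0f_0+\bar f_1f_1)\to0,\qquad \gamma_-=\int\bar f_1f_0\to0.$$

Fix $W>1$ such that $\gamma_+>4(\gamma_0+\gamma_-)$.

Let $m=\lfloor\sqrt{\Lambda/(2W)}\rfloor$, and let $n+1$ be a large multiple of $m$. Extend $V,\bar V$ periodically, and let $D,\bar D$ sample $m^2V(my)$ and $m^2\bar V(my)$. We call the nodes $j/m$, $0<j<m$, *knots*.

Let $\psi_j$ equal one at the $j$-th knot, vanish at the other knots, and satisfy $L\psi_j=0$ elsewhere. Define $\bar\psi_j$ likewise with $\bar L$. The matrix $m\langle\bar\psi_j,\psi_l\rangle$ is tridiagonal Toeplitz, and its entries tend to $\gamma_-,\gamma_0,\gamma_+$ as $n\to\infty$. We keep these names for the discrete entries.

Set $\xi=\sum_{j=1}^{m-1}t_j\psi_j$, where $t_0=0$, $t_1=1$ and

$$\gamma_-t_{j-1}+\gamma_0t_j+\gamma_+t_{j+1}=0,\qquad 1\le j\le m-2.$$

By induction, $|t_j|\le2^{1-j}$. Thus $\xi$ is orthogonal to $\bar\psi_1,\dots,\bar\psi_{m-2}$, and $m\langle\xi,\bar\psi_{m-1}\rangle=O(2^{-m})$. On each cell the two solutions are linearly independent, so the Gram matrices of $(\psi_j)$ and $(\bar\psi_j)$ are bounded below by a constant times $\mathrm{Id}/m$. Hence the orthogonal projection $w$ of $\xi$ onto $\operatorname{span}\{\bar\psi_j\}$ satisfies $\|w\|=O(2^{-m})\|\xi\|$.

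This span contains the columns of $\bar L^{-1}$ indexed by the knots. Therefore $v=\bar L^{-1}(\xi-w)$ vanishes at the knots. Since $D_i,\bar D_i\in(0,\Lambda)$, we can choose admissible $g_i$ with

$$g_i(0)=0,\qquad g_i'(0)=D_i,\qquad g_i(-v_i)=-\bar D_iv_i.$$

Take $z=-\xi$ and a box containing $0$ and $-v$, with $a_i=b_i=0$ at the knots. Then $0$ is stationary, $F(0)=\xi$ and $F(-v)=w$. □

# Chapter 3. The two-dimensional case

Let $\Omega=(0,1)^2$. We look for a feasible point at which $e^x$ is negligible and which almost solves the *linear* problem $\min_C\|Ax-z\|$. Near such a point, PGN hardly sees the nonlinearity. The difficulty is to keep the true solution inside the box.

For functions, $\|\cdot\|$ denotes the $L^2$ norm, and $\mu=\mu_+-\mu_-$ is the decomposition into positive and negative parts. We use three standard facts about the Dirichlet operators $(j-\Delta)^{-1}$, $j\in\{0,1\}$:

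- They map $L^2$ boundedly into $H^2\subset C^{0,1/2}(\bar\Omega)$.
- By duality, they send weak-* convergent sequences of measures to convergent sequences in $L^2$.
- For smooth, compactly supported right-hand sides, the solutions are smooth on $\bar\Omega$, by odd reflection, and their finite difference approximations converge uniformly.

## 3.1 Construction of the displacement

Up to scaling, the function $\varphi$ below will be the difference between the false solution and the true one. The functions $r$, $\mu$ and $\omega$ will be the false residual, its multiplier, and the exponential of the true solution.

The idea is to make the zero set of $\varphi$ oscillate between two nearby circles of contact points. This has no counterpart in one dimension. We use polar coordinates $(\rho,\vartheta)$ and write $\mathcal A=\{2<\rho<3\}$.

**Lemma 3.1.** *There are $\varphi,r\in C_c^\infty(\mathbb R^2)$, with $r\ne0$, such that $\mu=-\Delta r$ and $\omega=-\Delta\varphi-r$ satisfy:*

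1. *$\omega\ge0$ everywhere, and $\omega>0$ on $\bar{\mathcal A}$;*
2. *$\varphi<0$ on $\operatorname{supp}\mu_+$, and $\varphi>0$ on $\operatorname{supp}\mu_-$;*
3. *$\varphi<0$ on $\operatorname{supp}\omega\cap\{\rho\le3\}$, and $\varphi\le0$ for $\rho\ge2$.*

*Proof.* Let $\sigma_t$ be the measure $d\vartheta$ on the circle $\rho=t$. We will fix a small $w>0$ and then take a large integer $k$. Set $\delta=k^{-3/2}$.

*Radial part.* Let $\zeta$ be the radial $C^1$ function on $\rho\ge1$ with $\Delta\zeta=\mathbf 1_{\mathcal A}$ and $\zeta=0$ for $\rho\ge3$. It is positive and decreasing on $[1,3)$.

Define a continuous radial function $r_0$ to be constant for $\rho\le1-\delta$, harmonic for $1-\delta<\rho<1$, and equal to $-\zeta$ for $\rho\ge1$. Choose the constant so that $\int r_0=-6\pi w$. For small $w$ and $\delta$, this constant is positive and bounded. Hence

$$-\Delta r_0=m_+\sigma_{1-\delta}-m_-\sigma_1+\mathbf 1_{\mathcal A},\qquad 0<m_\pm=O(1/\delta).$$

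Let $\varphi_0$ be the radial solution, regular at the origin, of

$$-\Delta\varphi_0=r_0+\omega_0,\qquad \omega_0=w\sigma_{1+1/k}+\tfrac{2w}5\mathbf 1_{\mathcal A},\qquad\varphi_0(1)=0.$$

It is Lipschitz, uniformly in $k$. Integrating the equation gives

$$\rho\varphi_0'(\rho)\le3w-\int_\rho^3\zeta(t)\,t\,dt\qquad(1<\rho<3).$$

We can therefore fix $c_0>0$ and $w\in(0,c_0)$ such that $\varphi_0\le-c_0(\rho-1)$ on $[1,3]$.

For $\rho>3$ we have $\rho\varphi_0'=w$, so $\varphi_0$ reaches zero at some radius $R>3$. We set $\varphi_0=0$ beyond $R$, which adds $w\sigma_R$ to $\omega_0$.

*Oscillating part.* For integers $l\ge3$ and $t\in[\frac12,\frac32]$, put $\tau=\rho/t$ and

$$r_{l,t}=\frac{\min(\tau,\tau^{-1})^l}{2l}\cos l\vartheta,\qquad
\varphi_{l,t}=\frac{t^2\cos l\vartheta}{8l}\begin{cases}\dfrac{\tau^l}{l-1}-\dfrac{\tau^{l+2}}{l+1},&\tau\le1,\\[2mm]\dfrac{\tau^{2-l}}{l-1}-\dfrac{\tau^{-l}}{l+1},&\tau\ge1.\end{cases}$$

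Direct calculation gives

$$-\Delta r_{l,t}=\cos(l\vartheta)\,\sigma_t,\qquad-\Delta\varphi_{l,t}=r_{l,t},\qquad\|\varphi_{l,t}\|_\infty=O(l^{-3}).$$

Define

$$r_1=2\sum_{j\ge1}\big((-1)^jm_+r_{jk,1-\delta}-m_-r_{jk,1}\big),$$

$$\varphi_1=w\,r_{k,1+1/k}+2\sum_{j\ge1}\big((-1)^jm_+\varphi_{jk,1-\delta}-m_-\varphi_{jk,1}\big).$$

The first series converges locally in $L^2$. The second converges uniformly, and its sum is $O(\delta^{-1}k^{-3})=O(k^{-3/2})$.

Let $0\le\chi\le1$ be a smooth radial cutoff, equal to one for $\rho\le2$ and to zero for $\rho\ge3$. Set $r=r_0+\chi r_1$ and $\varphi=\varphi_0+\chi\varphi_1$. Then $\int r=-6\pi w\ne0$.

*Signs.* On $\mathcal A$, the functions $r_1,\varphi_1$ and their first derivatives are exponentially small in $k$. Hence $\mu$ and $\omega$ keep positive densities there, and $\varphi<0$ on $\bar{\mathcal A}$.

In $\rho<2$, we use the fact that $1+2\sum_j(\pm1)^j\cos jk\vartheta$ is a sum of positive atoms at the angles where $\cos k\vartheta=\pm1$. Only three contributions remain:

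- The negative atoms of $\mu$ lie at $\rho=1$, $\cos k\vartheta=1$. There,
$$\varphi=\frac w{2k}\Big(1+\frac1k\Big)^{-k}+O(k^{-3/2})>0.$$
- The positive atoms of $\mu$ lie at $\rho=1-\delta$, $\cos k\vartheta=-1$. There,
$$\varphi=-\frac w{2k}\Big(\frac{1-\delta}{1+1/k}\Big)^{k}+O(k^{-3/2})<0.$$
- We have $\omega=w(1+\cos k\vartheta)\,\sigma_{1+1/k}\ge0$. On this circle,
$$\varphi\le-\frac{c_0}k+\frac w{2k}+O(k^{-3/2})<0.$$

Fix $k$ large. Since $\varphi$ is continuous, convolving $\varphi$ and $r$ with the same sufficiently narrow nonnegative mollifier gives all the required properties. □

We now place this configuration in a small disc inside $\Omega$.

**Lemma 3.2.** *There are $\varphi,r\in C^\infty(\bar\Omega)$, vanishing on $\partial\Omega$, with $r\ne0$, and a number $t>-1$, with the following properties. The functions $\mu=-\Delta r$ and $\omega=-\Delta\varphi-r$ have compact support in $\Omega$, and*

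$$\omega\ge0,\qquad\varphi\le-1\ \text{ on }\operatorname{supp}\omega\cup\operatorname{supp}\mu_+,\qquad\varphi\ge1\ \text{ on }\operatorname{supp}\mu_-, \tag{3.1}$$

$$\|\varphi\|\le\tfrac1{10},\qquad\big\|(1-\Delta)^{-1}(\mu+t\mu_+)-r\big\|\le\tfrac1{10}. \tag{3.2}$$

*Proof.* Put the origin at the center of $\Omega$, and let $G$ be the Green function with pole there. With $\varphi,r,\chi$ as above and $\ell>0$ small, set

$$\varphi^\ell(y)=\varphi(y/\ell)-\sqrt\ell\,\big(1-\chi(y/\ell)\big)G(y),\qquad r^\ell(y)=\ell^{-2}r(y/\ell).$$

The added term changes $\ell^{-2}\omega(y/\ell)$ only on $\ell\bar{\mathcal A}$, by $O(\ell^{-3/2}|\log\ell|)$. Thus $\omega^\ell\ge0$ for small $\ell$.

Near the pole, $G$ is bounded below by a multiple of $|\log\ell|$ on the supports involved. Hence the inequalities in (3.1) hold with $1$ replaced by $\delta_\ell=c_2\sqrt\ell\,|\log\ell|$, for some $c_2>0$. Moreover, $\|\varphi^\ell\|=O(\sqrt\ell)$.

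Let $t=\int r^\ell/\int\mu^\ell_+=O(\ell^2)$. Then

$$(1-\Delta)^{-1}(\mu^\ell+t\mu_+^\ell)-r^\ell=(1-\Delta)^{-1}(t\mu^\ell_+-r^\ell).$$

The function $t\mu^\ell_+-r^\ell$ has mean zero, bounded $L^1$ norm and support of diameter $O(\ell)$. By duality with the $C^{0,1/2}$ estimate, the right-hand side has norm $O(\sqrt\ell)$. Dividing $\varphi^\ell$ and $r^\ell$ by $\delta_\ell$ proves the lemma for small $\ell$. □

## 3.2 Convergence to a false solution

We need one estimate for a single PGN step.

**Lemma 3.3.** *Let $x,\bar x\in C$ and $L=F'(x)$. If $\langle\nu,y-\bar x\rangle\ge0$ for all $y\in C$, then*

$$\|L(T(x)-\bar x)\|\le\big\|A\bar x-z+e^x(1+\bar x-x)-L^{-1}\nu\big\|.$$

*Proof.* Put $v=T(x)-\bar x$ and $p=F(x)+L(\bar x-x)=A\bar x-z+e^x(1+\bar x-x)$. By (1.3), $\langle p+Lv,Lv\rangle\le0$. By assumption, $\langle L^{-1}\nu,Lv\rangle\ge0$. Hence $\|Lv\|^2\le-\langle p-L^{-1}\nu,Lv\rangle$. □

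**Theorem 3.4** (A correct box can trap PGN). *There is $B>0$ such that, for all $a\le-B$ and $b\ge B$, there is $u^\star\in C_c^\infty(\Omega)$ with*

$$a+1\le u^\star\le b-1$$

*and the following property. On every sufficiently fine grid, let $x_*$ be the samples of $u^\star$ and let $z=Ax_*+e^{x_*}$. Then PGN for (P), with backtracking (1.2) and $x_0=0$, converges to a strict local minimizer $\hat x$ with*

$$\|F(\hat x)\|\ge1,\qquad\|\hat x-x_*\|_\infty\ge1.$$

*Proof.* Fix the functions of Lemma 3.2 and a smooth $\psi$ with $1+\varphi_+\le\psi\le1.1+\varphi_+$. Implied constants depend only on these choices. Let $M$ be large, and set $\eta=e^{-M/4}$.

*Step 1: the profile.* Define

$$u_0=\log\big(M\omega+e^{-M\psi}\big),\qquad\bar u_0=u_0+M\varphi.$$

By (3.1) and (3.2),

$$M(\varphi-\psi)\le\bar u_0\le-M+O(\log M),\qquad\|\bar u_0\|\le1.2M. \tag{3.3}$$

Set $B=1+\|u_0\|_\infty+M\|\varphi\|_\infty$, and let $a\le-B$, $b\ge B$.

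*Step 2: the contact sets.* Approximate $\mu_\pm$ in the weak-* sense by finite sums of positive atoms in $\operatorname{supp}\mu_\pm$. Spread each atom into a smooth nonnegative bump on a disc of radius $\varepsilon$, and call the resulting functions $\nu_\pm$.

Choose three smooth cutoffs with values in $[0,1]$:

- $\chi_a$ equals one on the discs of $\nu_+$ and is supported in the doubled discs;
- $\chi_b$ does the same for $\nu_-$;
- $\chi_0$ equals one near $\partial\Omega$ and is supported within distance $\varepsilon$ of it.

For small $\varepsilon$ their supports are disjoint. Moreover, $\varphi\le-\frac12$ on $\operatorname{supp}\chi_a$ and $\varphi\ge\frac12$ on $\operatorname{supp}\chi_b$. Define

$$u^\star=(1-\chi_0-\chi_a-\chi_b)u_0+\chi_a(a-M\varphi)+\chi_b(b-M\varphi),\qquad\bar u=u^\star+M\varphi.$$

By the choice of $B$, we have $a+1\le u^\star\le b-1$ and $a\le\bar u\le b$. Also, $\bar u=a$ on $\operatorname{supp}\nu_+$ and $\bar u=b$ on $\operatorname{supp}\nu_-$.

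As $\varepsilon\to0$, we have $u^\star\to u_0$ and $\bar u\to\bar u_0$ boundedly and almost everywhere. Furthermore, $\|\Delta u^\star\|\to\infty$. Otherwise the $C^{0,1/2}$ estimate would force $u_0$ to vanish on $\partial\Omega$, where $u_0\le-M$.

*Step 3: discretization.* Let $\bar x$, $\nu^0$ and $\nu^1$ be the samples of $\bar u$, $M(\nu_+-\nu_-)$ and $M((1+t)\nu_+-\nu_-)$. Both $\nu^0$ and $\nu^1$ satisfy the hypothesis of Lemma 3.3. We also write $r$ and $\varphi$ for their samples. Note that

$$A\bar x-z=MA\varphi-e^{x_*},\qquad -M\Delta\varphi-e^{u_0}=Mr-e^{-M\psi}.$$

Choose the atomic approximations accurate enough, and then $\varepsilon$ small enough. This fixes $u^\star$. By (3.2) and (3.3), all sufficiently fine grids satisfy

$$\|A\bar x-z-Mr\|\le\eta,\qquad\|A^{-1}\nu^0-Mr\|\le\eta,\qquad\|e^{\bar x+2M/3}\|\le\eta, \tag{3.4}$$

$$\|(A+\mathrm{Id})^{-1}\nu^1-Mr\|\le0.1M+1,\qquad\|\bar x\|\le1.2M+1,\qquad\|F(0)\|\ge M^2. \tag{3.5}$$

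*Step 4: an invariant set.* Consider the compact convex set

$$\mathcal N=\{x\in C:\ \|A(x-\bar x)\|\le4M/3\}.$$

Let $x\in\mathcal N$ and $L=F'(x)$. Lemma 1.2 gives $\|x-\bar x\|_\infty\le2M/3$. By (3.4), it follows that $\|e^x\|\le\eta$ and $\|F(x)\|=O(M)$.

With $p=A^{-1}\nu^0$, we have $L^{-1}\nu^0=p-L^{-1}(e^xp)$. Lemma 1.2 and duality give

$$\|L^{-1}(e^xp)\|\le\tfrac12\|e^x\|\,\|p\|=O(M\eta).$$

Lemma 3.3 and (3.4) now yield $\|L(T(x)-\bar x)\|=O(M\eta)$. Since $\|Av\|\le\|Lv\|+\eta\|v\|_\infty\le2\|Lv\|$ for every $v$, we conclude that

$$\|A(T(x)-\bar x)\|\le1\qquad\text{for all }x\in\mathcal N. \tag{3.6}$$

Thus $\mathcal N$ is invariant under PGN with any step length in $[0,1]$. In addition, for $v\neq0$,

$$\nabla^2\Phi(x)[v,v]=\|Lv\|^2+\langle F(x),e^xv^2\rangle\ge\big(1-O(M\eta)\big)\|Lv\|^2>0,$$

so $\Phi$ is strictly convex on $\mathcal N$.

*Step 5: the first iteration.* At $x=0$ we have $L=A+\mathrm{Id}$. Lemma 3.3 with $\nu=\nu^1$, together with (3.4) and (3.5), gives

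$$\|A(T(0)-\bar x)\|\le\|L(T(0)-\bar x)\|\le1.3M+4\le4M/3.$$

Hence $T(0)\in\mathcal N$, and $\Phi(T(0))=O(M^2)\le\Phi(0)/2$. By (1.4), $\langle F(0),Ls\rangle\ge-2\Phi(0)$. Since $c\le1/4$, the unit step satisfies (1.2), and $x_1\in\mathcal N$.

*Step 6: the limit.* Fix the grid. The gradient of $\Phi$ is Lipschitz on $C$, so (1.4) and Lemma 1.2 bound the step lengths away from zero. Summing (1.2) gives $s_k\to0$.

Every limit point $\hat x$ is therefore a fixed point of $T$, hence stationary. By strict convexity, it is the unique minimizer of $\Phi$ on $\mathcal N$, so the whole sequence converges. By (3.6), $\hat x$ lies in the interior of $\mathcal N$ relative to $C$. It is thus a strict local minimizer of (P).

Finally,

$$\|F(\hat x)\|\ge M\|r\|-1-2\eta,\qquad\|\hat x-x_*\|_\infty\ge M\|\varphi\|_\infty-\tfrac12.$$

For $M$ large, both quantities are at least one on all sufficiently fine grids. □

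**Remark 3.5.** Both bounds are needed. Suppose that the box is correct, and that $x\ne x_*$ is stationary with no active lower bound. Then $LF(x)\le0$, so $F(x)\le0$. Since $\bar L^{-1}$ has positive entries, $x-x_*=\bar L^{-1}F(x)<0$. No upper bound is then active either, which forces $F(x)=0$, a contradiction. The case with no active upper bound is symmetric.

# Conclusions & Outlook

The one- and two-dimensional versions of (P) have the same algebraic form, but their stationary points behave differently.

In one dimension, every stationary residual is within a mesh-independent factor of the optimal one, and a correct box preserves the global convergence of PGN with backtracking. In two dimensions, a sufficiently large correct box can make the method converge from $x_0=0$ to a false solution, for a fixed smooth profile and on all fine grids.

Several questions remain open.

- **Size of the box.** We have not computed $B$, and $u^\star$ has steep transitions. We do not claim that the example exists for the box $[-10,10]$ of [1], or that it explains the stagnation reported there with inexact projections.
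- **The exponential nonlinearity.** Proposition 2.5 uses node-dependent nonlinearities and bounds. For (P) itself, a much smaller constant than (2.2) may hold.
- **Multilevel corrections.** The false solution persists under refinement, but its contact sets are small. It would be useful to know whether coarse grids that do not resolve them can help the iterates escape.
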